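# Persistent Facets of Mixed Integer Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known slope theorems show that a continuous piecewise linear minimal function with affinely independent gradients is a facet of the infinite group problem. In this paper, we strengthen this conclusion so that, for one and two rows, the hypothesis also becomes necessary. We call a minimal inequality of the $k$-row mixed integer infinite group problem *persistent* if it defines a facet of every finite corner relaxation that contains a fixed finite set of columns. For every $k$, we prove that continuous piecewise linear minimal functions with affinely independent gradients are persistent. For $k\le2$, we prove that no other minimal inequality is persistent. The persistent facets of the two-row problem are therefore exactly the two-gradient facets of Dey and Richard and the genuinely two-dimensional three-gradient facets. For $k\ge3$, this converse holds when the convex hull of the gradients is a simple polytope, and it fails in general. We also show that a persistent facet with rational data restricts to a facet of the master polyhedron of $\frac1q\mathbb Z^k/\mathbb Z^k$ for all multiples $q$ of some integer.

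## 1 Introduction.

Group relaxations give formulas for cutting planes that can be applied to any set of rows of a simplex tableau. A formula is regarded as strong when it is a facet of the infinite group problem, in which every possible column is present. A tableau, however, has finitely many columns, and a facet of the infinite problem need not remain a facet when the other columns are deleted. It is therefore natural to ask which formulas are guaranteed to give facets of finite problems.

The best known sufficient conditions for facets of the infinite problem count gradients. Gomory and Johnson [14, 15] proved that a continuous piecewise linear minimal function of one variable with two slopes is a facet. Dey and Richard [10] obtained the first families of facets for two rows. They showed that integer aggregation turns continuous piecewise linear one-row facets into two-row facets (their Theorem 39). They proved that every continuous piecewise linear minimal function with two gradients arises in this way, and so is a facet (Theorem 42 and Corollary 43). They also constructed facets with three gradients (Theorem 48). Cornuéjols and Molinaro [9] then gave a three-slope theorem for two rows. Basu, Hildebrand, Köppe and Molinaro [8] proved that every genuinely $k$-dimensional, continuous piecewise linear minimal function with $k+1$ gradients is a facet.

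The conclusions of these theorems concern the infinite problem. Their hypotheses are also far from necessary, since facets can have any number of slopes; see Basu, Conforti, Di Summa and Paat [3]. Köppe and Zhou [17] compare the notions of facet that have been used for the infinite problem.

In this paper we show that functions with few gradients have a stronger property. There is a finite set of columns, which we call a *core*, such that the inequality defines a facet of **every** finite mixed integer corner relaxation containing the core. The remaining columns are arbitrary, and no rationality is assumed. We call such an inequality *persistent*. Our main results are the following.

1. For every number $k$ of rows, a continuous piecewise linear minimal function with affinely independent gradients is persistent. If it is genuinely $k$-dimensional, its local minimizers and $k+1$ explicit continuous columns form a core (Theorem 14).
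2. Conversely, a genuinely $k$-dimensional minimal inequality that has a core with $k+1$ continuous columns is piecewise linear with $k+1$ gradients (Theorem 15).
3. For $k\le2$, a minimal inequality of the mixed integer problem is persistent if and only if it is piecewise linear with affinely independent gradients (Theorem 21). Nothing is assumed about the size of the core. The same equivalence holds for all $k$ when the convex hull of the gradients is a simple polytope (Theorem 20). Without that assumption it fails for every $k\ge3$ (Proposition 23).

Persistent inequalities are facets of the pure integer infinite problem (Corollary 24), so the first result contains the slope theorems above. The third result shows that its conclusion is strictly stronger. For example, the three-slope facets of [15] and their two-row aggregations in [10] are not persistent.

Several of our tools come from the theory of lifting. The fill-in procedure is due to Gomory and Johnson [14] and Johnson [16]. Dey and Wolsey [12] studied two-row functions obtained by lifting some integer variables and then applying fill-in. They gave conditions for these functions to be extreme, and found that lattice-free quadrilaterals may have several minimal liftings. The *conical* functions of this paper are minimal functions of this fill-in type. Uniqueness of the lifting of a maximal lattice-free set is studied in [1, 2, 5]. Basu, Dey and Paat [6] study uniqueness after one integer coefficient has been fixed. In contrast with [1, 2, 5, 6], we do not require the continuous coefficients to come from a maximal lattice-free set.

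In §2 we define the group problem and persistence. In §3 we introduce conical functions. In §4 we prove that a minimal inequality is persistent exactly when it is conical and extreme, and exactly when finitely many tight solutions determine it. In §5 we prove the strengthened slope theorem, and in §6 its converse. In §7 we derive consequences for pure integer problems. We conclude in §8 with open questions.

## 2 The group problem.

Fix $k\ge1$ and $f\in\mathbb R^k\setminus\mathbb Z^k$. We write $I^k=\mathbb R^k/\mathbb Z^k$, and identify functions on $I^k$ with $\mathbb Z^k$-periodic functions on $\mathbb R^k$.

**Definition 1** *A solution of the mixed integer infinite group problem is a pair of finitely supported functions $t:I^k\to\mathbb Z_+$ and $s:\mathbb R^k\to\mathbb R_+$ such that*
$$\sum_u u\,t(u)+\sum_w w\,s(w)\equiv f \pmod{\mathbb Z^k}.$$
*A pair $\pi:I^k\to\mathbb R_+$, $\mu:\mathbb R^k\to\mathbb R_+$ is a valid inequality if every solution satisfies*
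$$\sum_u\pi(u)t(u)+\sum_w\mu(w)s(w)\ge1.\tag{1}$$

We call the left side of (1) the *cost* of $(t,s)$. A solution of cost $1$ is *tight*. A valid inequality is *minimal* if no other valid inequality is pointwise at most it. It is *extreme* if it is not the midpoint of two distinct valid inequalities. Every valid inequality is dominated by a minimal one [4, Remark 2.1]. The following description is due to Johnson [16]; see [4, Theorem 2.4] for this form.

**Theorem 2** *A pair $(\pi,\mu)$ is a minimal valid inequality iff $\pi$ is nonnegative, Lipschitz continuous and subadditive, $\pi(0)=0$, the symmetry condition $\pi(x)+\pi(f-x)=1$ holds for all $x$, and*
$$\mu(w)=\lim_{h\to0^+}\frac{\pi(hw)}h=\sup_{h>0}\frac{\pi(hw)}h\qquad\forall w\in\mathbb R^k.$$
*In this case $\mu$ is sublinear and $\pi\le\mu$.* □

Let $\mathcal M$ be the convex set of these functions $\pi$. We use $\pi$ to denote the whole inequality, and $\mu$ always denotes its continuous part. If a minimal inequality is the midpoint of two valid ones, then both are minimal. Hence $\pi\in\mathcal M$ is extreme iff it is an extreme point of $\mathcal M$. Theorem 2 also gives
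$$\pi(x)\le\pi(b)+\mu(x-b)\qquad\forall x,b\in\mathbb R^k.\tag{2}$$

A *column set* is a pair $(U,W)$ of finite sets $U\subset I^k$ and $W\subset\mathbb R^k$. We write $X(U,W)\subset\mathbb R^U\times\mathbb R^W$ for the set of solutions supported on it. This is the corner relaxation whose integer columns are $U$ and whose continuous columns are $W$.

**Definition 3** *Let $\pi\in\mathcal M$.*

1. *$\pi$ defines a facet for $(U,W)$ if the tight solutions in $X(U,W)$ linearly span $\mathbb R^U\times\mathbb R^W$.*
2. *$\pi$ is persistent if there is a column set $(U_0,W_0)$, called a core, such that $\pi$ defines a facet for every column set with $U\supseteq U_0$ and $W\supseteq W_0$.*
3. *$\pi$ is finitely determined if there is a finite set $Z$ of solutions such that $\pi$ is the only member of $\mathcal M$ that is tight at every point of $Z$.*

Condition 1 says that the tight solutions generate a face of dimension $|U|+|W|-1$. If $\operatorname{cone}W=\mathbb R^k$, then $X(U,W)$ also contains solutions that are not tight, so this face is a facet of $\operatorname{conv}X(U,W)$ in the usual sense.

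We next recall fill-in. Let $\operatorname{cone}W=\mathbb R^k$, and let $c$ be a nonnegative vector indexed by $(U,W)$. A *representation* of $x$ is a pair $(t,s)\in\mathbb Z_+^U\times\mathbb R_+^W$ with $\sum u\,t(u)+\sum w\,s(w)\equiv x$. Define
$$\phi_c(x)=\inf\{c\cdot(t,s)\mid (t,s)\text{ represents }x\},\qquad
\gamma_c(v)=\min\Big\{c\cdot(0,s)\ \Big|\ s\in\mathbb R^W_+,\ \sum w\,s(w)=v\Big\}.$$
The function $\gamma_c$ is the value function of a linear program, so it is sublinear and polyhedral.

**Lemma 4** *If $c\cdot y\ge1$ for all $y\in X(U,W)$, then $(\phi_c,\gamma_c)$ is a valid inequality whose coefficients on $(U,W)$ are at most $c$.*

**Proof:** In any solution, replace each column by a nearly optimal representation. The result lies in $X(U,W)$, which proves validity. Each column of $(U,W)$ represents itself, which proves the second claim. □

## 3 Conical functions.

For $\pi\in\mathcal M$ define
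$$H=\{x\in\mathbb R^k\mid\pi(x)=0\},\qquad L=\{w\mid\mu(w)=0\},\qquad K=\{g\mid g\cdot w\le\mu(w)\ \ \forall w\}.$$
The set $K$ is compact and convex, contains $0$, and has support function $\mu$. By (2), every gradient of $\pi$ lies in $K$. Integrating along almost every line shows that $K$ is the closed convex hull of these gradients. We call $\dim K$ the *rank* of $\pi$.

We say that $\pi$ is *piecewise linear* if $[0,1]^k$ is tiled by finitely many full-dimensional polytopes on each of which $\pi$ is affine. These polytopes and their integer translates are the *cells* of $\pi$. A continuous piecewise linear minimal function of the pure integer problem is Lipschitz continuous, so it belongs to $\mathcal M$.

The next lemma collects standard facts; compare [7, 8].

**Lemma 5** *Let $\pi\in\mathcal M$.*

1. *$H$ is a group, and $L$ is a subspace spanned by integer vectors. The function $\pi$ is $H$-invariant, $\mu$ is $L$-invariant, and $K$ spans $L^\perp$.*
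2. *$H/L$ is discrete in $\mathbb R^k/L$, and $H/(L+\mathbb Z^k)$ is finite.*
3. *If $A$ is finite and $C\in\mathbb R$, the points $a\in A+\mathbb Z^k$ with $\mu(-a)\le C$ lie in finitely many cosets of $L$.*

**Proof:** The set $H$ is closed, contains $\mathbb Z^k$, and is closed under addition. Since $I^k$ is compact, $-x$ is a limit modulo $\mathbb Z^k$ of positive multiples of $x$. Hence $H$ is a group. We have $w\in L$ iff $\mathbb R_+w\subseteq H$, so $L$ is the largest subspace in $H$. Subadditivity gives the two invariances, and $L=K^\perp$.

A closed subgroup of $\mathbb R^k$ is discrete modulo its largest subspace. The image of $\mathbb Z^k$ in $\mathbb R^k/L$ is therefore a lattice of full rank. It follows that this image has finite index in $H/L$, and that $\mathbb Z^k\cap L$ has rank $\dim L$. Finally, $\mu$ is positive outside $L$, so its sublevel sets are bounded modulo $L$. This gives 3. □

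In particular, $\pi$ has rank $k$ iff $L=\{0\}$. This is the property called *genuinely $k$-dimensional* in [8].

For $b\in\mathbb R^k$ put $\theta_b(x)=\pi(b)+\mu(x-b)$. By (2), $\theta_b\ge\pi$. We say that $b$ is *active* at $x$ if $\theta_b(x)=\pi(x)$.

**Definition 6 (Conical)** *A function $\pi\in\mathcal M$ is conical if $K$ is a polytope and there is a finite set $B\subset\mathbb R^k$ with $0\in B$, called a base, such that*
$$\pi(x)=\min_{b\in B+\mathbb Z^k}\theta_b(x)\qquad\forall x\in\mathbb R^k.$$

When $K$ is a polytope, the cones $N_g=\{w\mid\mu(w)=g\cdot w\}$, for $g$ a vertex of $K$, cover $\mathbb R^k$. A *frame* is a finite set $W_0$ such that each $N_g$ is generated by $W_0\cap N_g$, and such that $W_0$ contains a basis of $L$ made of integer vectors together with its negative. If $L=\{0\}$, the vertices of the polytope $\{\mu\le1\}$ form a frame, and so do any positive multiples of them.

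**Lemma 7** *Let $\pi$ be conical. Then $\pi$ is piecewise linear, and its gradients are exactly the vertices of $K$. There is a base $B$ such that $\pi=\theta_b$ near each $b\in B$; in particular $\pi=\mu$ near $0$. If $L=\{0\}$, then for this base $B+\mathbb Z^k$ is the set of local minimizers of $\pi$.*

**Proof:** By Lemma 5, only finitely many distinct functions $\theta_b$ are active on a bounded set. So $\pi$ is piecewise linear, and its gradients are vertices of $K$.

Choose $B$ minimal under inclusion, and let $b'\in B+\mathbb Z^k$ be active at $b\in B$. Then $\theta_{b'}\le\theta_b$. If $b-b'\notin L$, then $\pi(b')<\pi(b)$, so $b\neq0$ and $b$ could be removed from $B$. Hence $b-b'\in L$ and $\theta_{b'}=\theta_b$. Thus $\pi=\theta_b$ near $b$, and $b$ is a local minimizer. Taking $b=0$ shows that every vertex of $K$ is a gradient.

Finally, if $b$ is active at $x$, then (2) implies that $\pi=\theta_b$ on the segment $[b,x]$. When $L=\{0\}$, this function strictly increases from $b$ to $x$. So $x$ is not a local minimizer unless $x=b$. □

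We next consider the aggregation of [10, Construction 38], for any number of rows.

**Proposition 8** *Let $\Lambda$ be an integer $d\times k$ matrix of rank $d$ with $\Lambda f\notin\mathbb Z^d$. Let $\zeta$ be a minimal inequality of the $d$-row mixed integer problem with right-hand side $\Lambda f$, and put $\pi=\zeta\circ\Lambda$. Then $\pi\in\mathcal M$, $\pi$ is conical iff $\zeta$ is conical, and $\pi$ is extreme iff $\zeta$ is extreme. Every $\pi\in\mathcal M$ of rank $d$ has this form with $\zeta$ of rank $d$.*

**Proof:** Theorem 2 gives $\pi\in\mathcal M$, $\mu_\pi=\mu_\zeta\circ\Lambda$ and $K_\pi=\Lambda^TK_\zeta$. If $B$ is a base of $\pi$, then $\Lambda B$ is a base of $\zeta$. Conversely, let $B'$ be a base of $\zeta$. Since $\Lambda\mathbb Z^k$ has finite index in $\mathbb Z^d$, there is a finite set $B\ni0$ with $\Lambda(B+\mathbb Z^k)=B'+\mathbb Z^d$. This set is a base of $\pi$.

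A nontrivial decomposition of $\zeta$ gives one of $\pi$. If $\pi=(\pi_1+\pi_2)/2$ in $\mathcal M$, then each $\pi_i$ vanishes on the group $\Lambda^{-1}(\mathbb Z^d)$ and is therefore invariant under it. So $\pi_i=\zeta_i\circ\Lambda$ with $\zeta_i$ minimal, and $\zeta=(\zeta_1+\zeta_2)/2$.

For the last claim, use Lemma 5 to choose $\Lambda$ with kernel $L$ and $\Lambda\mathbb Z^k=\mathbb Z^d$. □

## 4 Persistent facets.

In this section we characterize persistence for every number of rows. We begin with a sufficient condition.

**Proposition 9** *Let $\pi$ be conical and extreme, with base $B$ and frame $W_0$. Let $U_0$ be the set of nonzero classes of $B$ in $I^k$. Then $\pi$ is persistent with core $(U_0,W_0)$.*

**Proof:** Let $(U,W)$ contain $(U_0,W_0)$, and let $c$ be the restriction of $(\pi,\mu)$ to it. Every vector $v$ is a nonnegative combination of $W_0$ of cost $\mu(v)$. Since $\pi$ is conical, every $x$ then has a representation of cost $\pi(x)$. In particular, $X(U,W)$ contains a tight solution. Let $\alpha\in\mathbb R^U\times\mathbb R^W$ be orthogonal to all tight solutions in $X(U,W)$. We must show that $\alpha=0$.

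*Step 1: $\alpha$ vanishes on the columns of cost zero.* Call these columns *free*. Suppose that $y$ is a representation of $0$ using only free columns. Adding $y$ to a tight solution gives a tight solution, so $\alpha\cdot y=0$. Each of the integer vectors of $L$ in the frame represents $0$, so $\alpha$ vanishes on these. They generate $L$ as a cone. By Lemma 5, every free column has a positive integer multiple in $L+\mathbb Z^k$, and this multiple can be completed by these vectors to a representation of $0$. The claim follows.

*Step 2: for small $\epsilon>0$, the vectors $c^\pm=c\pm\epsilon\alpha$ are nonnegative and valid for $X(U,W)$.* By Step 1 we may assume that $c^\pm\ge c/2$. It then suffices to consider solutions of cost at most $2$.

Let $Y$ be the projection of these solutions onto the columns that are not free. This set is bounded. By Lemma 5, the points that can be represented by free columns form a group $H'$ with $L+\mathbb Z^k\subseteq H'\subseteq H$. A nonnegative vector $(t,s)$ with $t$ integral lies in $Y$ iff its cost is at most $2$ and
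$$\sum u\,t(u)+\sum w\,s(w)\in f+H'.$$
There are finitely many choices of $t$. Since $H'/L$ is discrete, there are also finitely many choices for the coset of $L$ containing this sum. Hence $Y$ is a finite union of polytopes.

At each vertex $y$ of these polytopes, either $c\cdot y>1$, or $c\cdot y=1$ and $\alpha\cdot y=0$. Thus $c^\pm\cdot y\ge1$ on $Y$ for small $\epsilon$.

*Step 3: $\alpha=0$.* By Lemma 4, the pairs $(\phi_{c^\pm},\gamma_{c^\pm})$ are valid. The representations found at the start of the proof give
$$\phi_{c^+}+\phi_{c^-}\le2\pi,\qquad\gamma_{c^+}+\gamma_{c^-}\le2\mu .$$
Equality holds because $\pi$ is minimal. Both pairs then equal $(\pi,\mu)$ because $\pi$ is extreme. Lemma 4 now gives $c\le c\pm\epsilon\alpha$, so $\alpha=0$. □

The next proposition derives piecewise linearity from finite determination alone.

**Proposition 10** *A finitely determined function $\pi\in\mathcal M$ is extreme and conical.*

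**Proof:** Let $Z$ be as in Definition 3. If $\pi$ is the midpoint of two members of $\mathcal M$, then both are tight on $Z$. So $\pi$ is extreme.

Choose a column set $(U,W)$ supporting $Z$ such that $\operatorname{cone}W=\mathbb R^k$ and $\operatorname{cone}(W\cap L)=L$. Let $c$ be the restriction of $(\pi,\mu)$ to it, and put $\phi=\phi_c$ and $\gamma=\gamma_c$. Then $\phi$ is bounded, $\gamma\ge\mu$, and $\gamma$ is $L$-invariant.

By Lemma 5, there is a finite set $A$ such that all sums $\sum_{u\in U}u\,t(u)$ of cost less than $1$ lie in $A+\mathbb Z^k+L$. Thus any representation of $y$ of cost less than $1$ costs at least $\pi(a)+\gamma(y-a)$ for some $a\in A+\mathbb Z^k$. For fixed $y$, Lemma 5 shows that this expression takes finitely many values below $1$. Therefore
$$\phi(y)<1\quad\Longrightarrow\quad\phi(y)\ge\pi(a)+\gamma(y-a)\ \text{ for some }a\in A+\mathbb Z^k.\tag{3}$$

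*Step 1: lifting one column.* Fix $x$, and let
$$\rho=\sup_{n\in\mathbb Z,\,n\ge1}\frac{1-\phi(f-nx)}n\ \ge0.$$
Add $x$ to $U$ with coefficient $\rho$; if $x\in U$ already, keep the smaller of its two coefficients. By the definition of $\rho$, the resulting inequality is valid for $X(U\cup\{x\},W)$. By Lemma 4, some $\pi'\in\mathcal M$ has coefficients at most these. Then $\pi'$ is tight on $Z$, so $\pi'=\pi$. Hence $\pi(x)\le\rho$.

If $\pi(x)>0$, the supremum is attained, because its terms tend to $0$. Using (3), we obtain $n\ge1$ and $a\in A+\mathbb Z^k$ with
$$n\pi(x)+\pi(a)+\gamma(f-a-nx)\le1.\tag{4}$$
In particular, $n\le1/\pi(x)$.

*Step 2: $K$ is a polytope and $\pi=\mu$ near $0$.* Let $y$ be small, and apply (4) to $x=f-y$. Since $\pi(x)>1/2$, we have $n=1$. So $\pi(y)\ge\pi(a)+\gamma(y-a)$, and hence $\mu(-a)\le\pi(y)+\mu(-y)$. For all sufficiently small $y$, part 3 of Lemma 5 forces $a\in L$. Then
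$$\gamma(y)\le\pi(y)\le\mu(y)\le\gamma(y).$$
Thus $\pi=\mu$ near $0$, and $\mu=\gamma$ is polyhedral.

*Step 3: construction of a base.* We find a finite set $E$ such that
$$\text{for every }x\text{ there is }e\in E+\mathbb Z^k\text{ with }\ \pi(e)\ge\pi(x)+\mu(e-x).\tag{5}$$
By symmetry and (2), this says that $f-e$ is active at $f-x$. So $\{0\}\cup(f-E)$ will be a base.

For each vertex $g$ of $K$, choose $e_g$ in the interior of $N_g$, small enough that $\pi(e_g)=\mu(e_g)$. Choose $\eta>0$ such that $\|x'\|<\eta$ implies $\pi(x')=\mu(x')$ and $e_g-x'\in N_g$ for all $g$. By compactness of $I^k$, there is $\epsilon>0$ such that every $x$ with $\pi(x)<\epsilon$ has the form $x=h+x'$ with $h\in H$ and $\|x'\|<\eta$.

Suppose first that $\pi(x)<\epsilon$. Choose $g$ with $x'\in N_g$. Then $\pi(e_g)=\pi(x')+\mu(e_g-x')$. Write $H=H_0+\mathbb Z^k+L$ with $H_0$ finite, and choose $h_0\in H_0+\mathbb Z^k$ with $h-h_0\in L$. The point $e=h_0+e_g$ satisfies the inequality in (5).

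Suppose next that $\pi(x)\ge\epsilon$. Take $n\le1/\epsilon$ and $a$ from (4), and put $e=(f-a)/n$. Then
$$n\pi(e)\ge\pi(f-a)=1-\pi(a)\ge n\pi(x)+n\mu(e-x).$$
In both cases, the points $e$ fall into finitely many classes modulo $\mathbb Z^k$. □

**Theorem 11** *For every $k\ge1$ and $\pi\in\mathcal M$, the following are equivalent.*

1. *$\pi$ is persistent.*
2. *$\pi$ is finitely determined.*
3. *$\pi$ is conical and extreme.*

**Proof:** By Propositions 9 and 10, it remains to show that 1 implies 2. Let $(U_0,W_0)$ be a core, and let $Z$ be a finite spanning set of tight solutions in $X(U_0,W_0)$. If $\pi'\in\mathcal M$ is tight on $Z$, then it has the same coefficients as $\pi$ on the core.

For $x\notin U_0$, some solution in $X(U_0\cup\{x\},W_0)$ is tight for $\pi$ and has $t(x)>0$. Validity of $\pi'$ at this solution gives $\pi'(x)\ge\pi(x)$. So $\pi'\ge\pi$ everywhere, and symmetry gives $\pi'=\pi$. □

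Together with Proposition 8, this gives the counterpart of [10, Theorem 39] for persistence.

**Corollary 12** *In the setting of Proposition 8, $\zeta\circ\Lambda$ is persistent iff $\zeta$ is persistent.* □

## 5 Functions with affinely independent gradients.

A polytope $K$ is *indecomposable* if each of its Minkowski summands has the form $aK+v$ with $a\ge0$. Every pyramid, and hence every simplex, is indecomposable; see Shephard [18]. Indeed, a summand is obtained by scaling the edges by nonnegative factors, and these factors agree on the sides of any triangular face. In a pyramid, the triangles at the apex link all the edges.

**Proposition 13** *If $\pi$ is conical and $K$ is indecomposable, then $\pi$ is extreme.*

**Proof:** Let $\pi=(\pi_1+\pi_2)/2$ in $\mathcal M$. Then $\mu=(\mu_1+\mu_2)/2$, so $K=(K_1+K_2)/2$ and $K_i=a_iK+v_i$.

At almost every $x$, all three functions are differentiable and $g=\nabla\pi(x)$ is a vertex of $K$. Take $w$ in the interior of $N_g$. The inequalities $\nabla\pi_i(x)\cdot w\le\mu_i(w)$ average to an equality, so both are equalities. The only point of $K_i$ that maximizes the inner product with $w$ is $a_ig+v_i$. Hence $\nabla\pi_i=a_i\nabla\pi+v_i$ almost everywhere.

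Since the functions are Lipschitz continuous and vanish at $0$, we obtain $\pi_i(x)=a_i\pi(x)+v_i\cdot x$. Periodicity gives $v_i=0$, and $\pi_i(f)=1$ gives $a_i=1$. □

**Theorem 14 (Slope theorem)** *Let $k\ge1$, and let $\pi\in\mathcal M$ be piecewise linear with affinely independent gradients. Then $\pi$ is persistent.*

*In particular, suppose that $\pi\in\mathcal M$ is piecewise linear, has rank $k$, and has $k+1$ gradients. Then $\pi$ defines a facet for every column set $(U,W)$ such that $U$ contains the nonzero local minimizers of $\pi$ in $I^k$, and $W$ contains a positive multiple of each vertex of the simplex $\{\mu\le1\}$.*

**Proof:** Let $g_0,\dots,g_d$ be the gradients. Then $K$ is the simplex with these vertices, and its affine hull is $L^\perp$. By Lemma 7 and Propositions 9 and 13, it suffices to show that $\pi$ is conical.

The linear map
$$\Theta:L^\perp\times\mathbb R\to\mathbb R^{d+1},\qquad\Theta(x,\xi)=(\xi-g_i\cdot x)_{i=0}^d,$$
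is an isomorphism. In the componentwise order,
$$\Theta(b,\xi')\le\Theta(x,\xi)\iff\xi\ge\xi'+\mu(x-b).\tag{6}$$
Let $\mathcal E$ be the image under $\Theta$ of the epigraph of $\pi|_{L^\perp}$. This set is closed, and its boundary is the image of the graph.

Let $Q$ be the orthogonal projection of $[0,1]^k$ onto $L^\perp$. Choose a compact axis-parallel box $R$ whose interior contains $\Theta(x,\pi(x))$ for all $x\in Q$. Over a cell with gradient $g_i$, the $i$-th coordinate of $\Theta(x,\pi(x))$ is constant. Only finitely many cells contribute points of $R$. So the boundary of $\mathcal E$ in $R$ lies in finitely many hyperplanes, each perpendicular to a coordinate axis. These hyperplanes cut $R$ into finitely many open boxes, and each box is contained in $\mathcal E$ or disjoint from it.

Let $x\in Q$. For all small $\epsilon>0$, the point
$$\Theta(x,\pi(x)+\epsilon)=\Theta(x,\pi(x))+\epsilon(1,\dots,1)$$
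lies in one and the same open box, which is therefore contained in $\mathcal E$. Let $\Theta(b,\xi')$ be the lower corner of this box. It lies in $\mathcal E$ and is at most $\Theta(x,\pi(x))$. By (6),
$$\pi(x)\ge\xi'+\mu(x-b)\ge\pi(b)+\mu(x-b),$$
so $b$ is active at $x$. There are finitely many corners. By $L$-invariance and periodicity, the corresponding points $b$, together with $0$, form a base. □

For functions of rank $k$, the conclusion of Theorem 14 implies its hypothesis.

**Theorem 15** *Let $k\ge1$, and let $\pi\in\mathcal M$ have rank $k$. Then $\pi$ is piecewise linear with $k+1$ gradients iff $\pi$ is persistent and has a core with $k+1$ continuous columns.*

**Proof:** The direct implication is Theorem 14. Conversely, let $(U_0,W_0)$ be a core with $|W_0|=k+1$. By Theorem 11, $\pi$ is conical.

Let $y$ be small. Some tight solution in $X(U_0\cup\{f-y\},W_0)$ uses the integer column $f-y$. Removing one copy of this column leaves a representation $(t,s)$ of $y$ of cost $\pi(y)=\mu(y)$. For sufficiently small $y$, it uses no integer column of positive cost, so $y-\sum w\,s(w)\in H$. This vector tends to $0$ with $y$, because $\mu(\sum w\,s(w))\le\mu(y)$ and $L=\{0\}$. Since $H$ is discrete, we conclude that
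$$y=\sum_{w\in W_0}w\,s(w),\qquad\mu(y)=\sum_{w\in W_0}\mu(w)s(w).$$
By homogeneity, $\{\mu\le1\}$ is the convex hull of the points $w/\mu(w)$ with $w\in W_0\setminus\{0\}$. It is therefore a simplex, and so is its polar $K$. Lemma 7 completes the proof. □

**Example 16** *Let $\psi$ be the three-gradient function of [10, Construction 44], where $0<f_1,f_2<1$. Each of its five defining polytopes has an integer vertex $z$, and $\psi(x)=\mu(x-z)$ on that polytope. Thus $\{0\}$ is a base. By [10, Proposition 53], the vectors*
$$(1,0),\qquad(0,1),\qquad(f_1-1,\,-1)$$
*form a frame. Hence $\psi$ defines a facet of every two-row corner relaxation that has continuous columns in these three directions, whatever its other columns are.* □

## 6 The converse.

We now remove the restriction on the number of continuous columns in Theorem 15, under the assumption that $K$ is simple. All segments and polygons are simple, so this will settle the cases $k=1$ and $k=2$. The idea is that, unless $K$ is a simplex, the graph of a conical function splits into factors that can be perturbed separately.

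In Lemmas 17–19 we assume that $\pi$ is conical of rank $k$ and that $K$ is a simple polytope. Then $\{\mu\le1\}$ is a simplicial polytope. Let $v_1,\dots,v_m$ be its vertices. Let $\mathcal F$ be the family of subsets of $\{1,\dots,m\}$ that index its proper faces, including the empty face. For $e\in\mathbb R^m_+$ we have
$$\mu\Big(\sum_ie_iv_i\Big)\le\sum_ie_i,\qquad\text{with equality iff }\operatorname{supp}e\in\mathcal F.\tag{7}$$
Every $w$ has a unique expression $w=\sum_i\tau_i(w)v_i$ with $\tau(w)\ge0$ and $\operatorname{supp}\tau(w)\in\mathcal F$.

On each cone $N_g$, the map $\tau$ agrees with a linear map $M_g:\mathbb R^k\to\mathbb R^m$. The cone $N_g$ is generated by the $v_i$ with $i\in T$, for some maximal $T\in\mathcal F$. We say that a cell with gradient $g$ has *type* $T$. The first lemma continues the coordinates $\tau$ from a neighborhood of the origin along the whole graph of $\pi$.

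**Lemma 17** *There is a continuous map $\lambda:\mathbb R^k\to\mathbb R^m$ with $\lambda(0)=0$ whose derivative is $M_g$ on every cell with gradient $g$. It satisfies*
$$x=\sum_i\lambda_i(x)v_i,\qquad\pi(x)=\sum_i\lambda_i(x).\tag{8}$$

**Proof:** Suppose that two cells with gradients $g\ne g'$ meet in a set of dimension $k-1$. This set is parallel to $(g-g')^\perp$. We claim that $M_g$ and $M_{g'}$ agree on $(g-g')^\perp$.

Near a relative interior point of the intersection, $\pi$ is the maximum or the minimum of two affine functions with gradients $g$ and $g'$. The symmetry $x\mapsto f-x$ preserves gradients and exchanges these two cases. So there is a relatively open piece of a hyperplane along which $\pi$ is locally the maximum of two such functions, both of them attaining it.

Choose $x$ in this piece such that, for all $b\in B+\mathbb Z^k$, the point $x-b$ lies in no cone of dimension at most $k-2$ of the normal fan of $K$. Let $b\in B+\mathbb Z^k$ be active at $x$. For small $y$,
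$$\mu(x-b+y)-\mu(x-b)\ge\pi(x+y)-\pi(x)\ge g\cdot y .$$
Taking $y=-\epsilon(x-b)$ gives $x-b\in N_g$. Similarly $x-b\in N_{g'}$. Hence $N_g\cap N_{g'}$ has dimension $k-1$ and spans $(g-g')^\perp$. Both linear maps equal $\tau$ on this cone, which proves the claim.

The piecewise constant field $M_{\nabla\pi(x)}$ thus has no tangential jumps between cells. Its distributional curl vanishes, so it is the derivative of a Lipschitz map $\lambda$ with $\lambda(0)=0$. In each identity of (8), the two sides have the same derivative and agree at $0$. □

On a cell of type $T$, the coordinate $\lambda_i$ is constant for $i\notin T$, and $\nabla\lambda_i\cdot v_j=\delta_{ij}$ for $i,j\in T$. Near the origin, $\lambda=\tau$. Since the derivative of $\lambda$ is periodic, there are linear forms $\ell_i$ such that each $\lambda_i-\ell_i$ is periodic. For an index set $S$, we write $\lambda_S=(\lambda_i)_{i\in S}$.

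**Lemma 18** *For every nonempty $S\in\mathcal F$, we have $\det(\ell_i(v_j))_{i,j\in S}>0$. The set $\{1,\dots,m\}$ can be partitioned into $m-k$ blocks such that $S\in\mathcal F$ iff $S$ contains no block. For each block $J$ there is a relation $\sum_{i\in J}a_i\ell_i=0$ in which every $a_i$ is nonzero.*

**Proof:** For any nonempty index set $S$ and any vectors $(y_j)_{j\in S}$,
$$\det\big(\ell_i(y_j)\big)_{i,j\in S}=\int_{[0,1]^k}\det\big(\nabla\lambda_i(x)\cdot y_j\big)_{i,j\in S}\,dx.\tag{9}$$
This is the classical averaging identity for Jacobian minors. For smooth $\lambda$, the form $\bigwedge_{i\in S}d\lambda_i-\bigwedge_{i\in S}d\ell_i$ is the exterior derivative of a periodic form, so its coefficients have mean zero. The Lipschitz case follows by mollification and dominated convergence.

If $S\notin\mathcal F$, the matrix in the integrand has a zero row on every cell. So the forms $(\ell_i)_{i\in S}$ are linearly dependent. If $S\in\mathcal F$, take $y_j=v_j$. The integrand equals $1$ on cells whose type contains $S$, and $0$ on the others. Cells of the first kind occur near the origin, so the determinant is positive. Therefore
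$$S\in\mathcal F\iff(\ell_i)_{i\in S}\text{ is linearly independent.}$$

Fix a maximal $T\in\mathcal F$, so that $(\ell_i)_{i\in T}$ is a basis. For $j\notin T$, let the block $J_j$ consist of $j$ and the indices that occur in the expansion of $\ell_j$ in this basis. For $i\in T$, we have $i\in J_j$ iff $(T\setminus\{i\})\cup\{j\}\in\mathcal F$. A ridge of a polytope lies in exactly two facets, so each $i\in T$ lies in exactly one block.

The $m-k$ expansions thus give relations with pairwise disjoint supports $J_j$, and these span all relations among the $\ell_i$. Hence a set is dependent iff it contains a block. □

Every block has at least two elements, and a maximal member of $\mathcal F$ omits exactly one element of each block. We show next that the coordinates in different blocks vary independently.

**Lemma 19** *Let $J$ be a block and let $J^c$ be its complement. For all $x,y\in\mathbb R^k$, there is $z\in\mathbb R^k$ with $\lambda_J(z)=\lambda_J(x)$ and $\lambda_{J^c}(z)=\lambda_{J^c}(y)$.*

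**Proof:** We may assume that $J^c\neq\emptyset$. Let $S\in\mathcal F$ be nonempty. Call $c\in\mathbb R^S$ *generic* if no $c_i$ is the value of $\lambda_i$ on a cell whose type omits $i$. This excludes countably many values of each coordinate.

*Step 1: for generic $c$, the set $Y=\{p\mid\lambda_S(p)=c\}$ is nonempty and connected.* Every cell that meets $Y$ has a type containing $S$. So, for $p'$ near a point of $Y$ and for small $r\in\mathbb R^S$,
$$\lambda_S\Big(p'+\sum_{i\in S}r_iv_i\Big)=\lambda_S(p')+r.\tag{10}$$
Fix any $p_0$, and consider the map $r\mapsto\lambda_S(p_0+\sum_{i\in S}r_iv_i)$ from $\mathbb R^S$ to itself. By Lemma 18, it differs by a bounded map from a linear map of positive determinant. It is therefore proper and has Brouwer degree $1$. By (10), it is a translation near each preimage of $c$, so each preimage contributes $+1$ to the degree. Hence $c$ has exactly one preimage.

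Thus $Y$ meets each translate of $V=\operatorname{span}\{v_i\mid i\in S\}$ in exactly one point. By (10), this point depends continuously on the translate. So $Y$ is a continuous image of $\mathbb R^k/V$, which proves the claim.

*Step 2: if $S\cup\{j\}\notin\mathcal F$, then $\lambda_j$ is constant on $Y$.* No cell that meets $Y$ has $j$ in its type. So $\lambda_j$ is locally constant on the connected set $Y$.

*Step 3.* Let $x$ and $y$ lie in the interiors of cells of types $T$ and $T'$. Put $S=T\cap J$ and $S'=T'\cap J^c$, and assume that $\lambda_S(x)$ and $\lambda_{S'}(y)$ are generic. Such pairs $(x,y)$ are dense.

The set $S\cup S'$ contains no block, so it lies in $\mathcal F$. By Step 1, there is $z$ with $\lambda_S(z)=\lambda_S(x)$ and $\lambda_{S'}(z)=\lambda_{S'}(y)$. Adding the element of $J\setminus S$ to $S$ completes a block. So does adding any element of $J^c\setminus S'$ to $S'$. Step 2, applied to $S$ and to $S'$, shows that $z$ has the required coordinates.

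By (8), $z=\sum_{i\in J}\lambda_i(x)v_i+\sum_{i\in J^c}\lambda_i(y)v_i$. This expression is continuous in $(x,y)$, so the result extends to all pairs. □

**Theorem 20** *Let $k\ge1$, and let $\pi\in\mathcal M$ be such that $K$ is a simple polytope. Then $\pi$ is persistent iff it is piecewise linear with affinely independent gradients.*

**Proof:** The reverse implication is Theorem 14. Let $\pi$ be persistent, so that it is conical and extreme. By Proposition 8, we may assume that it has rank $k$. By Lemma 7, it suffices to show that $m=k+1$. For a function $\sigma$, write $\Delta\sigma(x,y)=\sigma(x)+\sigma(y)-\sigma(x+y)$.

*Step 1: if $\Delta\pi(x,y)=0$, then $\Delta\lambda(x,y)=0$.* Let $e=\Delta\lambda(x,y)$. We first show that $e$ is not negative on all of a block $J$. Suppose that it is. By Lemma 19, there are points $x',y',z'$ at which $\lambda_{J^c}$ vanishes and $\lambda_J$ equals $\lambda_J(x)$, $\lambda_J(y)$ and $\lambda_J(x+y)$, respectively. Since $J\notin\mathcal F$, (7) and (8) give
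$$\pi(z')-\pi(x')-\pi(y')=\sum_{i\in J}|e_i|>\mu\Big(\sum_{i\in J}|e_i|v_i\Big)=\mu(z'-x'-y').$$
This contradicts subadditivity and (2).

Write $e=e^+-e^-$ for the positive and negative parts. We have shown that $\operatorname{supp}e^-\in\mathcal F$. By (8), $\sum_ie_iv_i=0$, so
$$\sum_ie_i^-=\mu\Big(\sum_ie_i^-v_i\Big)=\mu\Big(\sum_ie_i^+v_i\Big)\le\sum_ie_i^+.$$
Equality holds because $\sum_ie_i=\Delta\pi(x,y)=0$. By (7), $\operatorname{supp}e^+\in\mathcal F$. The uniqueness of $\tau$ gives $e^+=e^-$, so $e=0$.

*Step 2: a perturbation.* Assume for a contradiction that $m\ge k+2$, so that there are at least two blocks. Take a block $J$ with its relation $\sum_{i\in J}a_i\ell_i=0$, and put
$$\sigma_0=\sum_{i\in J}a_i\lambda_i,\qquad\sigma=\sigma_0-\sigma_0(f)\,\pi .$$
These functions are periodic and are affine on every cell. For small $h>0$, we have $\pi(hv_i)=h$ for all $i$. On the other hand, $\sigma_0(hv_i)$ equals $a_ih\neq0$ for $i\in J$ and equals $0$ for $i\notin J$. Hence $\sigma\ne0$.

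We have $\sigma(0)=\sigma(f)=0$. By Step 1, $\Delta\sigma$ vanishes wherever $\Delta\pi$ does. In particular, $\sigma(x)+\sigma(f-x)=0$, so the functions $\pi\pm\epsilon\sigma$ are symmetric.

We finish with a standard perturbation argument; see [7, Theorem 3.13]. The cube $[0,1]^{2k}$ is covered by finitely many polytopes on which both $\Delta\pi$ and $\Delta\sigma$ are affine. At each of their vertices, either $\Delta\pi>0$ or $\Delta\pi=\Delta\sigma=0$. So $\pi\pm\epsilon\sigma$ are subadditive for small $\epsilon>0$. Bounded subadditive functions are nonnegative, so both belong to $\mathcal M$. This contradicts the extremality of $\pi$. □

We can now list all persistent facets for one and two rows.

**Theorem 21** *Let $k\le2$ and $\pi\in\mathcal M$. The following are equivalent.*

1. *$\pi$ is persistent.*
2. *$\pi$ is finitely determined.*
3. *$\pi$ is piecewise linear with affinely independent gradients.*

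*For $k=1$, these are the piecewise linear members of $\mathcal M$ with two slopes. For $k=2$, they are the functions $\zeta(a_1x_1+a_2x_2)$ with $a_1,a_2\in\mathbb Z$ and $\zeta$ such a two-slope function for the right-hand side $a_1f_1+a_2f_2$, together with the piecewise linear members of $\mathcal M$ of rank $2$ with three gradients.*

**Proof:** By Theorem 11, conditions 1 and 2 are equivalent, and they imply that $K$ is a polytope. Every polytope of dimension at most two is simple. Theorems 14 and 20 therefore give the equivalence with 3. The list follows by separating ranks $1$ and $2$ and applying Proposition 8. □

The assumption on $K$ in Theorem 20 cannot be dropped when $k\ge3$. The following construction follows the pattern of the sequential merge of Dey and Richard [11]. Related lattice-free pyramids appear in Averkov and Basu [1].

**Construction 22** *Let $k\ge3$ and $f=(\frac12,\dots,\frac12,0)$. Put $\delta(r)=2\operatorname{dist}(r,\mathbb Z)$. For $(x,y)\in\mathbb R^{k-1}\times\mathbb R$, define*
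$$h(x)=\frac1{k-1}\sum_{i=1}^{k-1}\delta(x_i),\qquad\pi(x,y)=\frac12\,\delta\Big(y-\frac{h(x)}2\Big)+\frac{h(x)}2.$$

**Proposition 23** *The function $\pi$ of Construction 22 belongs to $\mathcal M$, is persistent, and has $2^{k-1}+1>k+1$ gradients.*

**Proof:** The function is periodic, nonnegative and Lipschitz continuous, and it vanishes at $0$. Symmetry follows from $\delta(\frac12-r)=1-\delta(r)$.

The functions $\delta$ and $h$ are subadditive, and $\delta$ has Lipschitz constant $2$. Therefore
$$\delta\Big(y+y'-\frac{h(x+x')}2\Big)\le\delta\Big(y-\frac{h(x)}2\Big)+\delta\Big(y'-\frac{h(x')}2\Big)+\Delta h(x,x').$$
This is the subadditivity of $\pi$, so $\pi\in\mathcal M$.

Let $c=2/(k-1)$ and $\nu(x,y)=\max\{y,\ c\|x\|_1-y\}$. Then
$$\pi(x,y)=\min_{j\in\mathbb Z}\max\{y-j,\ h(x)-(y-j)\}=\min_{(z,j)\in\mathbb Z^k}\nu(x-z,y-j).$$
Since $\nu$ is sublinear and positive away from $0$, we have $\pi=\nu$ near $0$, and so $\mu=\nu$. Thus $\pi$ is conical with base $\{0\}$. Its polytope $K$ is the pyramid with apex $(0,1)$ over the cube $[-c,c]^{k-1}\times\{-1\}$. The result follows from Lemma 7 and Propositions 9 and 13. □

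## 7 Pure integer problems.

The pure integer problem consists of the solutions with $s=0$. Persistence has no direct analogue for it: given a finite set $U$, all but countably many new columns $x$ occur in no solution supported on $U\cup\{x\}$. Nevertheless, persistent inequalities give facets of both the infinite and the finite pure integer problems.

**Corollary 24** *Let $\pi\in\mathcal M$ be persistent. If $\pi':I^k\to\mathbb R_+$ is tight at every pure integer solution at which $\pi$ is tight, then $\pi'=\pi$. In particular, $\pi$ is a facet of the pure integer infinite group problem in the sense of [8] and of [10].*

**Proof:** If $\Delta\pi(x,y)=0$, then the solutions $x+y+(f-x-y)$ and $(x+y)+(f-x-y)$ are both tight. Hence $\Delta\pi'(x,y)=0$. Since $\pi=\mu$ near $0$, the function $h\mapsto\pi'(hw)$ is additive and nonnegative on some interval $[0,h_0]$. It is therefore linear there; call its slope $\mu'(w)$.

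In a tight mixed integer solution, replace each continuous term $w\,s(w)$ by $n$ copies of the integer column $w\,s(w)/n$, where $n$ is large. The result is a tight pure integer solution. It follows that $(\pi',\mu')$ is tight at every mixed integer solution at which $(\pi,\mu)$ is tight. By persistence, $\pi'=\pi$ on every finite set containing the integer columns of a core. Hence $\pi'=\pi$. □

Let $G_q=\frac1q\mathbb Z^k/\mathbb Z^k$. For $f\in G_q$, the master polyhedron of Gomory [13] is $\operatorname{conv}X(G_q,\emptyset)$. For $k=1$, the passage from two-slope functions to facets of master polyhedra is classical [14]. With Theorem 14, the next result gives such a passage for any number of rows.

**Theorem 25** *Let $\pi\in\mathcal M$ be persistent. Assume that $f$ is rational and that the cells of $\pi$ can be chosen to be rational polytopes. Then there is a positive integer $q_0$ such that $\pi$ defines a facet of the master polyhedron of $G_q$ for every positive multiple $q$ of $q_0$.*

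**Proof:** We first choose rational data. Take the base $B$ of Lemma 7, and let $P$ be a cell containing $b\in B\setminus\{0\}$. Since $\pi=\theta_b$ near $b$, the face of $P$ that minimizes $\pi$ contains $b$ and lies in $b+L$. Replacing $b$ by a vertex of this face leaves $\theta_b$ unchanged. So we may assume that $B$ is rational. Let $U$ be its image in $I^k$.

Near the origin, each $N_g$ is a union of cells, so it is a rational cone. By Gordan's lemma, there is a frame $W\subset\mathbb Z^k$ such that every integer point of each $N_g$ is a sum of elements of $W\cap N_g$.

By Proposition 9, the tight solutions in $X(U,W)$ span $\mathbb R^U\times\mathbb R^W$. If we fix $t$ and the integer vector in the congruence of Definition 1, then the solutions form a rational polyhedron, and the tight ones form a face of it. Hence there is a finite spanning set $Z$ of rational tight solutions.

Choose $q_0$ to clear the denominators of $f$, $B$ and $Z$. Take it large enough that $\pi(w/q)=\mu(w)/q$ for all $w\in W$ and $q\ge q_0$. Let $q$ be a positive multiple of $q_0$, and let $\alpha:G_q\to\mathbb R$ be orthogonal to all tight solutions in $X(G_q,\emptyset)$. We show that $\alpha=0$.

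For $(t,s)\in Z$, replacing each term $w\,s(w)$ by $q\,s(w)$ copies of $w/q$ gives a tight solution in $X(G_q,\emptyset)$. So the vector with entries $\alpha(u)$ for $u\in U$ and $q\,\alpha(w/q)$ for $w\in W$ is orthogonal to $Z$. Thus $\alpha$ vanishes on $U$ and on $W/q$.

Now let $x\in\frac1q\mathbb Z^k$, and let $b\in B+\mathbb Z^k$ be active at $f-x$. The vector $f-x-b$ lies in $N_g\cap\frac1q\mathbb Z^k$ for some $g$. It is therefore a sum of elements of $W/q$ whose total cost is $\mu(f-x-b)$. These elements, together with $x$ and $b$, form a solution of cost $\pi(x)+\pi(f-x)=1$. Hence $\alpha(x)=0$. □

## 8 Conclusion.

In this paper, we showed that piecewise linear minimal functions with affinely independent gradients define facets of all finite mixed integer corner relaxations that contain a fixed core. For one and two rows, we showed that no other minimal inequality has this property. The aggregated two-slope functions and the genuinely two-dimensional three-gradient functions, whose study began in [10], are thus exactly the two-row minimal inequalities that finitely many tight solutions determine.

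For $k\ge3$ and polytopes $K$ that are not simple, our characterization in Theorem 11 still includes extremality as a condition. We leave open (1) whether a conical function can be extreme when $K$ is decomposable, (2) whether the number of gradients of a persistent facet is bounded in terms of $k$, and (3) how small the integer $q_0$ of Theorem 25 can be taken.
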